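# The Minimax Trade-off Between Communication Rounds and Gradient Computations in Byzantine Resilient Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted server and $K$ workers, a fraction $\alpha<1/2$ of which may be Byzantine, seek a stationary point of $f(x)=\mathbb E_\xi f(x;\xi)$. They have $T$ communication rounds and $O(B)$ gradient computations per node per round. For smooth sample functions and bounded noise, Khanduri, Bulusu, Sharma and Varshney bounded the expected squared gradient norm by $\tilde O\big(\frac1{TB^{1/3}}+\frac1{KB}+\frac{\alpha^2}{B}\big)$. Treating smoothness, noise level and initial gap as constants, we show that the minimax value under the same assumptions is
$$\Theta\Big(\min\Big\{\frac1{T\sqrt B},\frac1{(TB)^{2/3}}\Big\}+\frac1{(KTB)^{2/3}}\Big),$$
uniformly in $T,B,K$ and $\alpha$. The algorithm runs in polynomial time, and the lower bound covers all randomized algorithms. For general problem parameters the bounds match except for at most a logarithmic factor in one term.

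## 1 Introduction

Workers can reduce the number of gradients that a server must compute. Using them costs communication, and some of them may lie. Khanduri et al. [12] addressed both issues with an SVRG-type method in which the worker nodes (WNs) compute batch gradients and a trusted server node (SN) takes many steps between rounds. With smoothness $L$, noise bound $\mathcal V$ and initial gap $\Delta$, their main theorem gives
$$\mathbb E\|\nabla f(\hat x)\|^2=\tilde O\Big(\frac{L\Delta}{TB^{1/3}}+\frac{\mathcal V^2}{KB}+\frac{\alpha^2\mathcal V^2}{B}\Big).\tag{1}$$
We ask for the best possible right-hand side. Since $T$ and $B$ enter separately, the answer says how many rounds each level of speedup requires.

**Related Work:** Consider the target $\mathbb E\|\nabla f\|^2\le\epsilon$. Extending the convex analysis of [1], Allen-Zhu et al. [2] reach it in $\tilde O((\alpha^2+1/K)\epsilon^{-2})$ rounds. Karimireddy et al. [11] use variance-reduced momentum to obtain the leading term $\sqrt{\alpha+1/K}\,\epsilon^{-3/2}$. Gorbunov et al. [9] treat finite sums. Shi et al. [18] give nearly tight bounds, without smooth samples, for methods that see the messages only through a per-round robust aggregator. All of these non-convex guarantees use at least order $1/\epsilon$ rounds.

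Without Byzantine nodes, Murata and Suzuki [13] and Patel et al. [16] attain the rate $1/(T\sqrt B)+(KTB)^{-2/3}$. The case $\alpha=0$ of our upper bound is theirs, and we use their two-level arrangement of the SARAH/SPIDER estimator [14, 8]. The lower bound in [16] has $1/(TB)$ in place of $1/(T\sqrt B)$. Woodworth et al. [19] found the corresponding convex trade-off. Arjevani et al. [3], building on [4], proved the sequential $\epsilon^{-3/2}$ lower bound. Their instances satisfy the noise and smoothness bounds only in mean square, so that bound does not apply to the class of [12].

Filtering the concatenated history of each node is the approach of Kane et al. [10] to online robust mean estimation. We combine it with spectral filtering [6], branching as in [7], and Parrott's matrix completion [15].

**Contributions:**

- We improve every term of (1). The first gains a factor $B^{1/6}$, the third gains a factor $T$, and the second is replaced by terms that vanish as $T$ grows. Byzantine nodes add only one term, of order $1/(TB)$, to the attack-free rate of [13, 16].
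- We prove a matching lower bound within the class of [12]. It shows that the term $1/(T\sqrt B)$ is unavoidable for any number of workers, unless the SN does better alone. For identically distributed data this closes the gap in [16].
- We deduce the optimal number of gradient computations for every budget of rounds. A $k$-fold speedup takes $\Theta(k/\sqrt\epsilon)$ rounds, whatever the value of $\alpha<1/2$.

## 2 Model and Assumptions

The objective is $f(x)=\mathbb E_{\xi\sim\mathcal D}f(x;\xi)$ on $\mathbb R^d$. The initial point satisfies $f(\tilde x_0)-\inf f\le\Delta$. The parameters $L,\Delta,\mathcal V>0$ and $\alpha\in[0,1/2)$ are known.

**Assumption 1 (Smooth samples).** Every map $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz.

**Assumption 2 (Bounded noise).** $\|\nabla f(x;\xi)-\nabla f(x)\|\le\mathcal V$ for all $x,\xi$.

These are the assumptions used in the proof of (1). The SN is node $0$, and the WNs are indexed by $[K]$. An unknown set $\mathcal G$ of at least $(1-\alpha)K$ WNs, fixed before the run, is honest. The other WNs send arbitrary messages, which may depend on everything generated so far. The SN and the honest WNs draw independent samples from $\mathcal D$.

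**Definition.** A *$(T,B)$-algorithm* has $T$ rounds. In each round the SN broadcasts, the WNs compute and reply, and then the SN computes. Each node accesses its samples through at most $B$ gradient evaluations per round. Query points may be chosen adaptively, samples may be reused, and messages may have any length. The SN outputs $\hat x$, and the *risk* is $\mathbb E\|\nabla f(\hat x)\|^2$.

Throughout, $c,C$ are positive absolute constants that may change from line to line, and
$$N=TB,\qquad a=\lfloor\alpha K\rfloor,\qquad \ell=\log(eK),\qquad\kappa=\min\{\alpha,\alpha^2\ell\}.$$

## 3 Algorithm

Set $q=\lfloor\sqrt B\rfloor$ and
$$r=\min\Big\{\Big(\frac{\Delta\sqrt B}{LT}\Big)^{1/2},\Big(\frac{\Delta^2KB}{\mathcal VLT^2}\Big)^{1/3}\Big\},\quad m=\max\Big\{1,\min\Big\{\Big\lfloor\frac{\mathcal V}{Lr}\Big\rfloor,\Big\lceil\frac T2\Big\rceil\Big\}\Big\},\quad S^2=\frac{5\mathcal V^2}{mB}.$$
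Here $r$ bounds the distance travelled in a round, and $S^2$ will bound the variance of an honest report.

The run consists of $\lfloor T/(2m-1)\rfloor$ *epochs*. An epoch begins with $m-1$ idle rounds. In each of these the iterate stays fixed and every node computes $B$ fresh gradients there. Then come $m$ *active* rounds. Number all active rounds $t=1,\dots,T'$, and note that $T'\ge T/4$.

**Algorithm 1 (active round $t$).**

1. The SN broadcasts $x_0^t=\tilde x_{t-1}$.
2. Each $k\in\mathcal G\cup\{0\}$ draws $B$ fresh samples and forms a report $\mu_t^{(k)}$. In the first active round of an epoch, this is the mean of its $mB$ gradients at $x_0^t$. In the other active rounds,
$$\mu_t^{(k)}=\mu_{t-1}^{(k)}+\frac1B\sum_{i=1}^B\big[\nabla f(x_0^t;\xi_i)-\nabla f(x_0^{t-1};\xi_i)\big].$$
3. The SN obtains $\mu_t$ from the filtering step below and sets $v_0^t=\mu_t$.
4. For $n=0,\dots,q-1$, the SN sets $x_{n+1}^t=x_n^t-\frac rq\,v_n^t/\|v_n^t\|$, with $0/0=0$. For $n\ge1$ the direction uses $q$ fresh samples:
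$$v_n^t=v_{n-1}^t+\frac1q\sum_{i=1}^q\big[\nabla f(x_n^t;\xi_i)-\nabla f(x_{n-1}^t;\xi_i)\big].$$
Finally, $\tilde x_t=x_q^t$.

**Output.** Let $\bar v$ be the mean of the $T'q$ numbers $\|v_n^t\|$. Return $x_n^t$ for a uniformly random pair $(t,n)$ with $\|v_n^t\|\le2\bar v$.

**Byzantine Filtering Step:** If $a=0$, the SN averages the WN reports. Suppose $a\ge1$. Group the epochs into *stages* of $K$ epochs, the last possibly shorter. The filter restarts at each stage, so we describe one stage of $E\le K$ epochs.

Project every report onto the ball $\mathcal B_t$ of radius $8S\sqrt\ell$ around $\mu_t^{(0)}$. The *history* $h_t^k$ is the concatenation of the projected reports of WN $k$ so far in the stage, divided by $S\sqrt m$. For vectors $y^k$ and a set $A$, write $\bar y_A$ for their mean over $A$, and put
$$\Sigma(y;A)=\sum_{k\in A}(y^k-\bar y_A)(y^k-\bar y_A)^\top.$$
Let $\mathrm{bd}$ be the operation that sets to zero all matrix entries linking different epochs. With a large absolute constant $C_0$, define
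$$(D_t,\rho)=\begin{cases}\big(\mathrm{bd}\,\Sigma(h_t;[K]),\ C_0(a\ell+\sqrt{KE\ell})\big)&\text{if }a\le K/8\text{ and }\alpha\ell\le1,\\ (0,\ C_0K)&\text{otherwise.}\end{cases}\tag{2}$$
Let $W_t=D_t+101\rho\,\mathrm{Id}$ if $a\le K/8$, and $W_t=10^5\rho\,\mathrm{Id}$ otherwise. Honest errors are uncorrelated across epochs, so a coalition that keeps biasing the mean eventually pushes $\Sigma$ above $W_t$.

The filter keeps a set $A$, initially $[K]$, and penalties $b_k$, initially $0$. While some unit vector $u$ has $u^\top\Sigma(h_t;A)u>u^\top W_tu$, it computes $p_k=\langle u,h_t^k\rangle$ and applies one of the rules below. To *penalize $J$ around $p_*$* means to add $(p_k-p_*)^2/\max_{j\in J}(p_j-p_*)^2$ to $b_k$ for each $k\in J$, and then delete from $A$ the nodes with $b_k\ge1$.

- **Rule 1** ($a\le K/8$). Let $p_*$ be the mean of $p_k$ over $A$, and let $J$ be the $a$ nodes of $A$ farthest from it. Penalize $J$ around $p_*$.
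- **Rule 2** ($a>K/8$). Let $p^-$ and $p^+$ be the $\lceil K/8\rceil$-th smallest and largest values over $A$. If $p^+-p^-\le32\sqrt{\rho/K}$, penalize $A$ around $p^-$. Otherwise delete the $\lceil K/8\rceil$ lowest or highest nodes, according to the next letter of a string in $\{\text{low},\text{high}\}^5$.

If $|A|$ falls below $7K/16$, the filter halts and proposes $\mu_t^{(0)}$ for the rest of the stage. In particular, five letters suffice.

The filter also keeps *completed histories* $y_t^k$, which equal $h_t^k$ for $k\in A$. When the loop ends, it extends $y_{t-1}^k$ for each deleted node so that
$$\Sigma(y_t;[K])\preceq W_t.\tag{3}$$
Lemma 2 shows how. The filter's *proposal* is $S\sqrt m$ times the last $d$ coordinates of the mean of all $K$ completed histories.

Under Rule 1, $\mu_t$ is the projection of this proposal onto $\mathcal B_t$. Under Rule 2, the SN runs $32$ copies of the filter, one for each string, and obtains proposals $\hat\mu_t^i$. It then computes a mean $\hat g_t$ of $B$ fresh gradients at $x_0^t$ and selects the copy minimizing $\sum_{\tau\le t}\|\hat\mu_\tau^i-\hat g_\tau\|^2$ within the stage. It projects that copy's proposal onto $\mathcal B_t$ to get $\mu_t$.

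This is a $(T,5B)$-algorithm, and each message is one vector in $\mathbb R^d$. Every pass of the loop deletes a node, so the running time is polynomial. Unlike the filter of [12], ours stores past reports and relies on $\mathcal G$ being fixed.

## 4 Convergence Guarantees

**Theorem 1.** Under Assumptions 1 and 2, for all $T,B,K\ge1$ and $\alpha\in[0,1/2)$, Algorithm 1 satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le C\Big[\frac{L\Delta}{T\sqrt B}+\Big(\frac{\mathcal VL\Delta}{KTB}\Big)^{2/3}+\frac{\mathcal V^2}{KTB}+\frac{\kappa\mathcal V^2}{TB}\Big].$$

By Young's inequality, the second term is at most $L\Delta/(T\sqrt{KB})+\mathcal V^2/(KB)$. Hence Theorem 1 implies (1), up to an absolute constant, for all parameter values.

To state the converse, define
$$\mathcal R(\beta)=\min\Big\{L\Delta,\ \frac{L\Delta}N+\min\Big\{\frac{L\Delta}{T\sqrt B},\Big(\frac{\mathcal VL\Delta}N\Big)^{2/3}\Big\}+\Big(\frac{\mathcal VL\Delta}{KN}\Big)^{2/3}+\Big(\frac1K+\beta\Big)\frac{\mathcal V^2}N\Big\}.$$

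**Theorem 2.** In sufficiently high dimension, for every randomized $(T,B)$-algorithm there are an instance satisfying the assumptions of Section 2 and an adversary for which the risk is at least $c\,\mathcal R(\alpha^2)$.

**Corollary 3.**

(i) Some $(T,5B)$-algorithm has risk at most $C\,\mathcal R(\kappa)$.

(ii) If $\alpha\mathcal V^2\le L\Delta\sqrt B$, then $\mathcal R(\kappa)\le C\,\mathcal R(0)$. The bounds then match up to an absolute constant and do not depend on $\alpha$.

(iii) Let $L=\Delta=\mathcal V=1$ and $\epsilon\le c$. With at most $T$ rounds, the least per-node budget of gradient computations that achieves risk $\epsilon$ is
$$\Theta\Big(\min\Big\{\frac1{T\epsilon^2},\frac1{\epsilon^{3/2}}\Big\}+\frac1{K\epsilon^{3/2}}+\frac1\epsilon\Big).$$

The count in [12] is $\tilde O\big((K^{-2/3}+\alpha^{4/3})\epsilon^{-5/3}\big)$. By (iii), the workers save only a constant factor over the SN alone when $T=O(\epsilon^{-1/2})$. For $C\le k\le c\min\{K,\epsilon^{-1/2}\}$, saving a factor $k$ takes $\Theta(k\epsilon^{-1/2})$ rounds.

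## 5 Conclusion

We have characterized how rounds trade against gradient computations in the model of [12]. One gap remains. When $\alpha\mathcal V^2>L\Delta\sqrt B$, the Byzantine term may dominate, and our two bounds on that term differ by the factor $\min\{1/\alpha,\log(eK)\}$.

## Appendix A

Write $g_t=\nabla f(x_0^t)$ and $e_t=\mu_t-g_t$. By treating surplus honest WNs as Byzantine, we may assume $|\mathcal G|=K-a$.

**Proof of Theorem 1.** Let $\gamma=r/q\le2r/\sqrt B$ and $\delta_n^t=v_n^t-\nabla f(x_n^t)$. The vector $\delta_n^t-e_t$ is a sum of at most $q$ martingale differences, each with second moment at most $L^2\gamma^2/q$. Hence
$$\mathbb E\|\delta_n^t\|^2\le2\mathbb E\|e_t\|^2+2L^2\gamma^2.$$
Smoothness gives
$$f(x_{n+1}^t)\le f(x_n^t)-\gamma\|v_n^t\|+\gamma\|\delta_n^t\|+L\gamma^2/2.$$
Let $\bar\delta^2$ be the mean of $\|\delta_n^t\|^2$ over all pairs $(t,n)$. Summing the last inequality yields $\bar v\le\Delta/(rT')+\bar\delta+L\gamma/2$. At least half of the pairs are eligible for output, so
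$$\mathbb E\|\nabla f(\hat x)\|^2\le8\,\mathbb E\bar v^2+4\,\mathbb E\bar\delta^2\le C\Big[\frac{\Delta^2}{r^2T^2}+\frac{L^2r^2}B+\frac1{T'}\sum_t\mathbb E\|e_t\|^2\Big].$$
Apply Lemma 1 and $1/m\le2Lr/\mathcal V+2/T$. The risk is then at most
$$C\Big[\frac{\Delta^2}{r^2T^2}+\frac{L^2r^2}B+\frac{\mathcal VLr}{KB}+\Big(\frac1K+\kappa\Big)\frac{\mathcal V^2}{TB}\Big].$$
The two candidates for $r$ equate the first term with the second and with the third. The resulting values are $L\Delta/(T\sqrt B)$ and $(\mathcal VL\Delta/(KTB))^{2/3}$, respectively. ∎

The lemmas use the following notation and estimate. Fix a stage. For $k\in\mathcal G$, let $z^k$ be the concatenation of the unprojected errors $\mu_t^{(k)}-g_t$, divided by $S\sqrt m$. Let $Z$ have columns $z^k$, let $\bar z$ be their mean, and let $Z_I$ consist of the rows in a set $I$ of epochs. Histories and matrices without a time index refer to the end of the stage.

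Within an epoch, the error of an honest node is a martingale. It has $mB$ increments bounded by $\mathcal V/(mB)$, followed by $(m-1)B$ increments bounded by $2Lr/B$. Since $m=1$ or $mLr\le\mathcal V$, the squares of these bounds sum to at most $S^2$.

Pinelis [17, Theorem 3.5] proved that a Hilbert-space martingale whose squared increment bounds sum to $b^2$ has maximal norm at least $xb$ with probability at most $2e^{-x^2/2}$. Revealing the samples one at a time, for fixed weights $w$ on $\mathcal G\cup\{0\}$ with $\|w\|\le1$ we obtain
$$\mathbb P\Big(\max_{t\in\text{epoch}}\Big\|\sum_kw_k(\mu_t^{(k)}-g_t)\Big\|\ge xS\ \Big|\ \text{earlier epochs}\Big)\le2e^{-x^2/2}.\tag{4}$$

**Lemma 1.** $\displaystyle\frac1{T'}\sum_t\mathbb E\|e_t\|^2\le C\Big(\frac{S^2}K+\frac{\kappa\mathcal V^2}{TB}\Big)$.

*Proof.* For $a=0$ this follows from orthogonality of the increments. Let $a\ge1$, fix a stage, and let $\Omega$ be the event of Lemma 4.

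On $\Omega$, Lemma 3 provides a copy of the filter whose proposals satisfy
$$\frac1{mS^2}\sum_t\|\hat\mu_t-g_t\|^2\le2\|\bar z\|^2+\frac{Ca\rho}{K^2}.$$
Orthogonality gives $\mathbb E\|\bar z\|^2\le2E/K$. In the first case of (2),
$$a\rho/K^2\le C\big(\alpha^2\ell+\alpha\sqrt{E\ell/K}\big)\le C(\kappa+E/K).$$
In the second case, $\alpha\ell>1$ or $\alpha>1/8$, so $a\rho/K^2\le C\alpha\le C\kappa$.

Under Rule 2, Lemma 6 shows that selecting among the copies costs a constant factor and an expected additive term $C\mathcal V^2/B$. This term is at most $C\kappa mS^2$, because $\kappa\ge1/64$ there. On $\Omega$ we have $g_t\in\mathcal B_t$, so the final projection cannot increase the error.

We always have $\|e_t\|\le8S\sqrt\ell+\|\mu_t^{(0)}-g_t\|$. Thus (4) gives $\mathbb E\|e_t\|^4\le CS^4\ell^2$, and Cauchy–Schwarz gives
$$\mathbb E\big[\|e_t\|^2\mathbf 1_{\Omega^c}\big]\le CS^2\ell K^{-2}\le CS^2/K.$$

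The stage therefore contributes at most $CmS^2(E/K+\kappa)$ to $\sum_t\mathbb E\|e_t\|^2$. There are $T'/m$ epochs and at most $1+T'/(mK)$ stages. Summing and using $mS^2=5\mathcal V^2/B$ proves the claim. ∎

The next lemma is a form of Parrott's theorem. It maintains (3), because $W_{t-1}$ is a leading principal block of $W_t$.

**Lemma 2.** Let $W\succ0$ have leading principal block $W'$, and suppose $\Sigma(y';[K])\preceq W'$. Suppose the vectors $y'^k$ with $k$ in a nonempty set $A$ have been extended by new coordinates to vectors $y^k$ with $\Sigma(y;A)\preceq W$. Then the other vectors can be extended in polynomial time so that $\Sigma(y;[K])\preceq W$.

*Proof.* Multiply by the inverse of the lower triangular Cholesky factor of $W$. This preserves the prefix structure, so we may assume $W=\mathrm{Id}$.

Let $U_A$ be the space of weights $w$ supported on $A$ with $\sum_kw_k=0$. The condition $\Sigma(y;A)\preceq\mathrm{Id}$ says that $\|\sum_kw_ky^k\|\le\|w\|$ on $U_A$. Therefore
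$$\mathfrak q(w)=\|w\|^2-\Big\|\sum_kw_ky'^k\Big\|^2$$
is positive semidefinite on $U_{[K]}$. Writing $y^k=(y'^k,\nu^k)$ for $k\in A$, we also have $\|\sum_kw_k\nu^k\|^2\le\mathfrak q(w)$ on $U_A$.

Let $\mathbf e_k$ denote the standard basis vectors. For each $k\notin A$, minimize $\mathfrak q(\mathbf e_k-\lambda)$ over weights $\lambda$ supported on $A$ with sum one. A nonnegative quadratic attains its minimum on an affine space, and a minimizer $\lambda^k$ is found by solving a linear system. Set $\nu^k=\sum_j\lambda_j^k\nu^j$.

For $w\in U_{[K]}$, put $w'=w-\sum_{k\notin A}w_k(\mathbf e_k-\lambda^k)\in U_A$. Each $\mathbf e_k-\lambda^k$ is $\mathfrak q$-orthogonal to $U_A$. Hence
$$\Big\|\sum_kw_k\nu^k\Big\|^2=\Big\|\sum_kw'_k\nu^k\Big\|^2\le\mathfrak q(w')\le\mathfrak q(w),$$
which is the claim. ∎

**Lemma 3.** Suppose that

(a) $\|D-\Sigma(h;\mathcal G)\|\le\rho$;

(b) $\sum_{k\in J}\langle u,h^k-\bar h_{\mathcal G}\rangle^2\le\rho$ for all unit $u$ and all $J\subseteq\mathcal G$ with $|J|\le a$.

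Then some copy of the filter never halts and ends with $\|\bar y_{[K]}-\bar h_{\mathcal G}\|^2\le Ca\rho/K^2$.

*Proof.* Both conditions pass to prefixes of the histories. In each direction $u$ considered below, shift the projections so that $\sum_{k\in\mathcal G}p_k=0$. Penalties never exceed $2$.

*Rule 1.* We prove by induction that the total honest penalty is at most half the total Byzantine penalty. This implies that at most $a$ honest nodes have been deleted. Hence $|A|\ge K-2a\ge\max\{6a,3K/4\}$, and the filter does not halt.

In a pass, let $R=\sum_{k\in A\setminus\mathcal G}p_k^2$. By (a),
$$u^\top D_tu+101\rho<\sum_{k\in A}p_k^2\le u^\top D_tu+\rho+R,$$
so $R>100\rho$. Condition (b), applied to $\mathcal G\setminus A$, gives $|A||p_*|\le\sqrt{a\rho}+\sqrt{aR}$. Thus $\sqrt a\,|p_*|\le0.2\sqrt R$. The choice of $J$, condition (b) and the triangle inequality now give
$$\sum_J(p_k-p_*)^2\ge\sum_{A\setminus\mathcal G}(p_k-p_*)^2\ge0.64R,\qquad\sum_{J\cap\mathcal G}(p_k-p_*)^2\le0.09R.$$
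This preserves the induction hypothesis.

At the end of the stage, let $H=A\cap\mathcal G$ and fix any unit $u$. Let $\tilde p_k=\langle u,y^k-\bar h_{\mathcal G}\rangle$, and let $\tilde p$ be their mean over $[K]$. On $H$ we have $\tilde p_k=p_k$. By (3), (a) and (b),
$$\sum_{k\in[K]}(\tilde p_k-\tilde p)^2\le\sum_Hp_k^2+103\rho,\qquad\Big|\sum_Hp_k\Big|\le\sqrt{a\rho}.$$
The second inequality implies $\sum_H(p_k-\tilde p)^2\ge\sum_Hp_k^2-\rho$. Hence $\sum_{k\notin H}(\tilde p_k-\tilde p)^2\le104\rho$. The deviations $\tilde p_k-\tilde p$ sum to zero, and at most $2a$ nodes lie outside $H$. Therefore
$$|H||\tilde p|\le\sqrt{a\rho}+\sqrt{208a\rho}.$$
Since $|H|\ge3K/4$, this proves the bound.

*Rule 2.* Put $\theta=\sqrt{\rho/K}$. Here $D=0$, so $\sum_{\mathcal G}p_k^2\le\rho$. Given the histories, we choose the string letter by letter to maintain two properties:

- each deleted tail contains at most $K/256$ honest nodes;
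- the total honest penalty is at most $1/32$ of the total Byzantine penalty.

They imply that at most $5K/256+a/16\le K/16$ honest nodes have been deleted. Thus $|A\cap\mathcal G|\ge7K/16$, and this copy does not halt.

If $p^+-p^->32\theta$, then one of the two tails has $|p_k|>16\theta$ throughout. It contains at most $K/256$ honest nodes, and we choose it.

Otherwise, at least $3K/16$ honest values lie in $[p^-,p^+]$. One of them has $|p_k|\le3\theta$, so $|p^-|\le35\theta$. Then $\sum_{\mathcal G}(p_k-p^-)^2\le1226\rho$, whereas $\sum_A(p_k-p^-)^2>10^5\rho$. The second property persists.

Finally, let $H=A\cap\mathcal G$, so that $\bar y_H=\bar h_H$. By Cauchy–Schwarz, (3) and (a),
$$|H|\,\|\bar h_H-\bar y_{[K]}\|^2\le10^5\rho,\qquad|H|\,\|\bar h_H-\bar h_{\mathcal G}\|^2\le\rho.$$
The squared error is at most $C\rho/K$, which suffices because $a>K/8$. ∎

**Lemma 4.** If $C_0$ is large enough, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le CK^{-4}$ on which (a) and (b) hold and every $\mathcal B_t$ contains $g_t$ and all honest reports.

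*Proof.* By (4) and a union bound, all errors of nodes in $\mathcal G\cup\{0\}$ are at most $4S\sqrt\ell$, except with probability $CK^{-6}$. This gives the claim about $\mathcal B_t$. It also gives $\Sigma(h;\mathcal G)=ZZ^\top-|\mathcal G|\bar z\bar z^\top$.

Apply Lemma 5 with $x=6\ell$ to the identity matrix and to the normalized all-ones vector. Apply it with $x=(a+6)\ell$ to each of the at most $e^{a\ell}$ coordinate projections $\Pi_J$ with $|J|=a$. We obtain
$$\|Z\|^2\le CK,\qquad|\mathcal G|\|\bar z\|^2\le C(E+\ell),\qquad\|Z\Pi_J\|^2\le C(a\ell+E).\tag{5}$$
These prove both conditions in the second case of (2). Since $E\le K$, they also prove (b) in the first case.

For (a) in the first case, partition the epochs dyadically. Let $I$ and $I'$ be sibling intervals, with $I$ earlier, $|I|=2^j$ and $|I'|\le2^j$. There are fewer than $E$ such pairs. Apply Lemma 5 on $I'$ with $Q=Z_I^\top$ and $x=6\ell$. On the preceding events, $\|Z_I\|_F^2\le16K2^j\ell$ and $\|Z_I\|^2\le CK$. Hence
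$$\|Z_{I'}Z_I^\top\|^2\le CK2^j\ell.$$
The pairs at one level occupy disjoint rows and columns. Summing the resulting geometric series over the levels gives
$$\|ZZ^\top-\mathrm{bd}(ZZ^\top)\|\le C\sqrt{KE\ell}.\tag{6}$$

The mean minimizes the scatter matrix in the semidefinite order, so
$$0\preceq\Sigma(h;[K])-\Sigma(h;\mathcal G)\preceq\sum_{k\notin\mathcal G}(h^k-\bar h_{\mathcal G})(h^k-\bar h_{\mathcal G})^\top.$$
Within one epoch, any two histories differ by at most $16\sqrt\ell$ in norm. Therefore $\|D-\mathrm{bd}\,\Sigma(h;\mathcal G)\|\le256a\ell$. Together with (5) and (6), this proves (a). The failure probabilities sum to at most $CK^{-4}$. ∎

The next proof uses Gaussian smoothing, in the spirit of [21].

**Lemma 5.** Let $I$ be an interval of epochs, let $Q$ be a matrix determined before $I$ begins, and let $x>0$. With probability at least $1-e^{-x}$,
$$\|Z_IQ\|^2\le C\big(\|Q\|_F^2+(|I|+x)\|Q\|^2\big).$$

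*Proof.* Condition on the past, rescale so that $\|Q\|=1$, and put $\nu=\|Q\|_F^2\ge1$. Integrating (4) and iterating over the epochs gives $\mathbb E\exp(\|Z_Iw\|^2/4)\le3^{|I|}$ for $\|w\|\le1$. For an independent $\omega\sim\mathcal N(0,\mathrm{Id}/\nu)$, set
$$\Psi=\mathbb E_\omega\big[\exp(\|Z_IQ\omega\|^2/36)\,\mathbf 1\{\|Q\omega\|\le3\}\big].$$
Then $\mathbb E\Psi\le3^{|I|}$.

Decompose $\omega=\zeta\theta+\omega_\perp$ along a top right singular vector $\theta$ of $Z_IQ$. The independent events $\zeta\in[1/2,1]$ and $\|Q\omega_\perp\|\le2$ have probabilities at least $e^{-\nu/2}/\sqrt{8\pi}$ and $3/4$. On their intersection, $\|Q\omega\|\le3$ and $\|Z_IQ\omega\|\ge\|Z_IQ\|/2$. Hence
$$\Psi\ge\tfrac17\exp\big(\|Z_IQ\|^2/144-\nu/2\big),$$
and Markov's inequality finishes the proof. ∎

**Lemma 6.** Under Rule 2, let $i_t$ be the selected copy. Within a stage,
$$\sum_t\|\hat\mu_t^{i_t}-g_t\|^2\le96\min_j\sum_t\|\hat\mu_t^j-g_t\|^2+64\,\Xi,$$
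where $\Xi\ge0$ and $\mathbb E\,\Xi\le C\mathcal V^2/B$.

*Proof.* For copies $i,j$, put $d_\tau=\hat\mu_\tau^i-\hat\mu_\tau^j$ and
$$X_t^{ij}=\sum_{\tau\le t}\big(2\langle d_\tau,\hat g_\tau-g_\tau\rangle-\tfrac14\|d_\tau\|^2\big).$$
The batch $\hat g_\tau$ is drawn after $d_\tau$ is fixed. By Hoeffding's lemma, $\exp(BX_t^{ij}/(8\mathcal V^2))$ is a supermartingale. Ville's inequality shows that $\Xi=\max_{i,j,t}X_t^{ij}$ has mean at most $C\mathcal V^2/B$.

Let $\mathcal E_t^i=\sum_{\tau\le t}\|\hat\mu_\tau^i-g_\tau\|^2$. If $i$ is selected at time $t$, then for every $j$,
$$\mathcal E_t^i\le\mathcal E_t^j+\Xi+\tfrac14\sum_{\tau\le t}\|d_\tau\|^2\le\tfrac32\mathcal E_t^j+\tfrac12\mathcal E_t^i+\Xi.$$
Thus $\mathcal E_t^i\le3\mathcal E_t^j+2\Xi$. Apply this at the last time each copy is selected, and sum over the copies. ∎

## Appendix B

Auxiliary notation in this appendix is independent of Appendix A. Pad the algorithm so that each node makes exactly $B$ evaluations per round.

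Consider a fixed assignment of levels in $\{1,\dots,M-1\}$ to the evaluations. Call it *$s$-admissible* if the following holds for each evaluation, say of level $i$. Among the earlier evaluations whose answers can influence it, none has level above $i$, and at most $s^2/64$ have level $i$.

**Proof of Theorem 2.** For $s\ge1$, put $h=\lceil s^2/64\rceil$. We use two $s$-admissible assignments.

*Limited communication.* Split the run into its $2T$ alternating WN and SN phases. Give the $b$-th evaluation of a node in phase $j$ the level $(j-1)\lceil B/h\rceil+\lceil b/h\rceil$. This is admissible because nodes do not communicate within a phase. For $s\le\sqrt B$, we can take $M\le131N/s^2$.

*Limited computation.* List all $Q=(K+1)N$ evaluations in causal order, and give the $b$-th the level $\lceil b/h\rceil$. For $s\le\sqrt Q$, we can take $M\le66Q/s^2$.

Let $(n,s_{\max})$ be $(N,\sqrt B)$ or $(Q,\sqrt Q)$, respectively. Put
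$$s_*=\big(\mathcal V^2n/(L\Delta)\big)^{1/3},\qquad s=\max\{1,\min\{s_*,s_{\max}\}\}.$$
If $s>1$, then $\mathcal V^2/s^2\ge L\Delta s/n$. So in all cases Lemma 7 gives risk at least $cL\Delta s/n$.

For the first assignment, this equals
$$c\max\Big\{\frac{L\Delta}N,\ \min\Big\{\frac{L\Delta}{T\sqrt B},\Big(\frac{\mathcal VL\Delta}N\Big)^{2/3}\Big\}\Big\}.$$
For the second, it is at least $c(\mathcal VL\Delta/Q)^{2/3}$ unless $s_*>\sqrt Q$. In that case $(\mathcal VL\Delta/Q)^{2/3}=\mathcal V^2/s_*^2<\mathcal V^2/Q$, a term covered by Lemma 9. The largest of these bounds and the bound of Lemma 9 is at least $c\,\mathcal R(\alpha^2)$. ∎

**Proof of Corollary 3.** (i) Returning $\tilde x_0$ has risk at most $2L\Delta$. If the inner minimum in $\mathcal R$ is its first entry, use Theorem 1.

Otherwise $(\mathcal VL\Delta/N)^{2/3}\le L\Delta/\sqrt N$, so $\mathcal V^2\le L\Delta\sqrt N$ and $\mathcal V^2/N\le(\mathcal VL\Delta/N)^{2/3}$. Let the SN simulate Algorithm 1 alone, with one honest WN, $N$ rounds and batch size one. By Theorem 1, its risk is at most $C[L\Delta/N+(\mathcal VL\Delta/N)^{2/3}]$.

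(ii) The hypothesis makes $\alpha\mathcal V^2/N$ at most both entries of the inner minimum, and $\kappa\le\alpha$.

(iii) Use (ii), write $T\sqrt B=\sqrt{TN}$, and solve for $N$. For the upper bound, use $\min\{T,\lceil1/\epsilon\rceil\}$ rounds. ∎

The hard instance follows the chain principle of [3, 4], including its soft projection and quadratic term. We give each link its own block of variables and hide its direction in noise of fixed norm.

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. For $x=(x_1,\dots,x_M)\in(\mathbb R^p)^M$ and $u_i\in\{\pm p^{-1/2}\}^p$, define
$$P(x_i)=\frac{x_i}{\sqrt{1+\|x_i\|^2}},\quad y_i=\langle u_i,P(x_i)\rangle,\quad\psi_i=\psi(y_i),\quad\psi_0=1,\quad\pi_j=\prod_{l>j}(1-\psi_l).$$
A sample $\xi=(\xi_1,\dots,\xi_M)$ has independent coordinates in $\{\pm sp^{-1/2}\}$, with $\mathbb E\xi_i=u_i$. Set
$$F(x)=\frac{\|x\|^2}8-\sum_{i=1}^M\psi_{i-1}(1+y_i),\qquad F(x;\xi)=F(x)-\sum_{i=1}^M\psi_{i-1}\pi_{i-1}\langle\xi_i-u_i,P(x_i)\rangle.$$
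Then $\mathbb EF(x;\xi)=F(x)$, and there is no noise when $s=1$.

**Lemma 7.** If an algorithm has an $s$-admissible assignment, then on some instance without Byzantine nodes its risk is at least $c\min\{L\Delta/(Ms),\mathcal V^2/s^2\}$. For $s=1$, the second entry may be dropped.

*Proof.* Translate $\tilde x_0$ to $0$. With $c_0$ from Lemma 8, put
$$\beta^2=\min\Big\{\frac{L\Delta}{2c_0Ms},\frac{\mathcal V^2}{c_0^2s^2}\Big\},\qquad\lambda=\frac{c_0s\beta}L,\qquad f(x;\xi)=\beta\lambda F(x/\lambda;\xi),$$
dropping the second entry if $s=1$. By Lemma 8, this instance meets all the assumptions. We work in the coordinates of $F$ and draw the $u_i$ independently and uniformly.

Let $F^{(i)}(x;\xi)$ be obtained from $F(x;\xi)$ by replacing $\psi_j$ with $0$ for all $j\ge i$. The summands with index above $i$ vanish. The two summands with index $i$ combine into $-\psi_{i-1}(1+\langle\xi_i,P(x_i)\rangle)$. Thus $F^{(i)}$ depends only on $u_1,\dots,u_{i-1}$ and $\xi_1,\dots,\xi_i$. It agrees with $F(\cdot\,;\xi)$ near every point at which $y_j<1/4$ for all $j\ge i$.

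Consider the *surrogate run*, in which each level-$i$ evaluation is answered using $F^{(i)}$. A level-$i$ query is then independent of $u_j$ for $j>i$. For such $j$, Hoeffding's inequality gives $\mathbb P(y_j\ge1/4)\le e^{-p/32}$.

For $j=i$, condition on the algorithm's seed and on the directions and sample components in all blocks below $i$. The query depends on block $i$ only through the components $\xi_i$ of at most $n=\lfloor s^2/64\rfloor$ samples. Listed in order of first use, and padded to length $n$, these components are i.i.d. given $u_i$.

The joint law of $u_i$ and these components has a density with respect to independent uniform signs. That density has second moment $(1+s^{-2})^{np}\le e^{p/64}$. Under the uniform law the query is independent of $u_i$. By Cauchy–Schwarz,
$$\mathbb P(y_i\ge1/4)\le\big(e^{p/64}e^{-p/32}\big)^{1/2}=e^{-p/128}.$$

The surrogate output is independent of $u_M$. Choose $p\ge128\log(2M(Q+1))$, where $Q$ is the total number of evaluations. By a union bound, with probability at least $1/2$, every level-$i$ query has $y_j<1/4$ for all $j\ge i$, and the output has $y_M<1/4$.

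On this event, induction over the evaluations shows that the true and surrogate runs coincide. Lemma 8(ii) then gives average risk at least $\beta^2/200$. Some fixed choice of the $u_i$ has at least this risk. ∎

**Lemma 8.** There is an absolute constant $c_0$ such that:

(i) $F(0)-\inf F\le2M$;

(ii) $\|\nabla F(x)\|\ge1/10$ whenever $y_M<1/2$;

(iii) $\|\nabla F(x;\xi)-\nabla F(x)\|\le c_0s$ and $\|\nabla^2F(x;\xi)\|\le c_0s$ for all $x,\xi$.

*Proof.* Part (i) follows from $|y_i|\le1$.

For (ii), take the first $i$ with $y_i<1/2$, and put $\omega=\sqrt{1+\|x_i\|^2}$. Since $\psi_{i-1}=1$ and $\psi'\ge0$,
$$\nabla_iF=\frac{x_i}4-\frac\chi\omega\big(u_i-y_iP(x_i)\big)\quad\text{for some }\chi\ge1.$$
If $\|x_i\|\le1$, then
$$-\langle u_i,\nabla_iF\rangle\ge\frac{1-y_i^2}\omega-\frac14\ge\frac1{2\sqrt2}-\frac14>\frac1{10}.$$
If $\|x_i\|>1$, then $\theta=\langle u_i,x_i\rangle/\|x_i\|<1/\sqrt2$. The component of $\nabla_iF$ along $x_i$ is $\|x_i\|/4-\chi\theta/\omega^3$. The orthogonal component has norm $\chi\sqrt{1-\theta^2}/\omega$. These two numbers sum to at least $1/4$, so $\|\nabla_iF\|\ge1/(4\sqrt2)$.

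For (iii), direct differentiation shows that $\langle w,P(\cdot)\rangle$ has gradient norm at most $\|w\|$ and Hessian norm at most $6\|w\|$. Each summand of $F$ involves at most two adjacent blocks. Separating the even and odd summands gives $\|\nabla^2F\|\le C$.

Put $b_i=\langle\xi_i-u_i,P(x_i)\rangle/(2s)$ and $b_{M+1}=0$. Then $F(x)-F(x;\xi)=2s\Phi$, where
$$\Phi=\sum_{j=0}^M\psi_j\pi_jb_{j+1}.$$
We must bound the first two derivatives of $\Phi$ independently of $M$. The functions $b_j$ and $\psi_j$ depend only on block $j$. They are bounded by one and have bounded first and second derivatives. Also $\|\nabla\psi_j\|^2\le C\psi_j$, because a nonnegative function satisfies $\psi'^2\le2\|\psi''\|_\infty\psi$.

For $j<k$, let $\pi_{jk}=\prod_{l>j,\,l\ne k}(1-\psi_l)$. Consider independent trials with success probabilities $\psi_j$. Looking at the last success and at the last two successes gives
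$$\sum_j\psi_j\pi_j=1,\qquad\sum_{j<k}\psi_j\psi_k\pi_{jk}\le1.\tag{7}$$
As a polynomial in the $\psi_j$ and $b_j$, the function $\Phi$ is affine in each $\psi_j$ and linear in $b$. Moreover, $\partial\Phi/\partial\psi_j=\pi_j(b_{j+1}-\bar b_j)$, where $\bar b_j$ is a convex combination of $b_1,\dots,b_j$ with weights depending only on $\psi_1,\dots,\psi_{j-1}$. Consequently,
$$\|\nabla\Phi\|^2\le C\sum_j\psi_j\pi_j^2\le C.$$

By the chain rule, $\nabla^2\Phi$ has three parts.

- The terms containing $\nabla^2\psi_j$ or $\nabla^2b_j$ form a block-diagonal matrix with bounded blocks.
- The terms containing $\nabla\psi_j\nabla\psi_k^\top$, with $j\ne k$, have total squared Frobenius norm at most $C\sum_{j<k}\psi_j\psi_k\pi_{jk}^2$.
- The terms containing $\nabla\psi_k\nabla b_{j+1}^\top$ or its transpose vanish for $k<j$. The others have total squared Frobenius norm at most $C\sum_j\psi_j\pi_j^2+C\sum_{j<k}\psi_j^2\psi_k\pi_{jk}^2$.

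The last two are bounded by (7), which proves (iii). ∎

The final lemma is the standard contamination argument [5, 20].

**Lemma 9.** Every $(T,B)$-algorithm has worst-case risk at least $c\min\{L\Delta,(1/K+\alpha^2)\mathcal V^2/N\}$.

*Proof.* On $\mathbb R$, take $\tilde x_0=0$ and $f(x;\xi)=Lx^2/2+\xi x$. Under the law $P_\pm$, let $\xi\in\{\pm\mathcal V/2\}$ have mean $\pm\delta$, where $\delta\le\min\{\sqrt{L\Delta},\mathcal V/4\}$. Both instances meet the assumptions.

At every point, the squared gradients of the two objectives sum to at least $2\delta^2$. So if the two output laws are within total variation $1/2$, one of the risks is at least $\delta^2/2$. We have $\mathrm{KL}(P_+\|P_-)\le16\delta^2/\mathcal V^2$, so Pinsker's inequality gives $\mathrm{TV}(P_+^n,P_-^n)\le3\sqrt n\,\delta/\mathcal V$.

The choice $\delta=\min\{\sqrt{L\Delta},\mathcal V/(6\sqrt{(K+1)N})\}$ proves the $1/K$ term with no adversary.

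For the other term, let $\alpha>0$ and $\delta=\min\{\sqrt{L\Delta},\alpha\mathcal V/(24\sqrt N)\}$. Then $\tau=\mathrm{TV}(P_+^N,P_-^N)\le\alpha/8$. With $\eta=\tau/(1+\tau)$, there are laws $R_\pm$ such that
$$\frac{\max(P_+^N,P_-^N)}{1+\tau}=(1-\eta)P_\pm^N+\eta R_\pm.$$
Before the run, select each WN independently with probability $\eta$. A selected WN follows the protocol on a sample list drawn from $R_\pm$. The lists used by the WNs then have the same law under both instances.

If more than $\alpha K$ nodes are selected, corrupt none. By Markov's inequality, this changes each law by at most $1/8$ in total variation. The SN's samples contribute at most $\tau$. The two output laws are therefore within $1/4+\tau\le1/2$. ∎
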